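# A CENTRAL LIMIT THEOREM FOR OPTIMAL RANDOMLY-SHIFTED LATTICE RULES WITH LOGNORMAL-TYPE INTEGRANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a randomly-shifted lattice rule is in general not asymptotically normal. We show that minimizing the variance over the lattice restores normality, for a class of unbounded integrands common in finance. The integrand is a smooth function of a fixed number of normal variables generated by inversion. It equals $c\exp(a\cdot x)$ plus a term whose mixed derivatives grow at a smaller exponential rate, and $a$ has $d$ nonzero coordinates. We minimize over the lattice rules with at most $n$ points and Zaremba index at least $n^{1-\delta}$, for a small $\delta>0$. The index restriction can be dropped for a subclass that includes preintegrated Asian calls. The smallest variance is asymptotic to a constant times $n^{-2}e^{2|a|\sqrt{2\log n}}(\log n)^{3(d-1)/4}$, and rank-1 rules attain it asymptotically. Along every asymptotically optimal sequence, the standardized error converges to a uniform distribution if $d=1$ and to a normal distribution if $d\ge2$. In the second case, Student intervals based on a fixed number of shifts are asymptotically exact.

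## 1 INTRODUCTION

A confidence interval for a randomized quasi-Monte Carlo estimator is usually computed from a few independent randomizations of one large point set. The computation treats the estimator given by a single randomization as normal. For a randomly-shifted lattice rule this is hard to justify, because all $n$ points are functions of one uniform vector.

L'Ecuyer and Tuffin (2009) showed that normality can fail. They obtained a uniform limit for smooth non-periodic integrands in one dimension and a spline distribution for linear integrands, and their Example 7 raised the case of unbounded integrands. L'Ecuyer, Munger, and Tuffin (2010) found further non-normal behavior. Nakayama and Tuffin (2024) recover a central limit theorem (CLT) by letting the number of shifts grow. For the related problem of counting points in intervals and boxes, normal limits are known for algebraic lattices (Beck 2014, Levin 2016) and for digital nets with a random box (Levin 2020), whereas random translations give Cauchy limits (Dolgopyat and Fayad 2020).

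In practice, lattices are selected by optimization. We know of no published limit theorem for the error of a variance-minimizing lattice rule in dimension two or more. One obstacle is that little is known about the minimum itself. For integrands of exponential growth under a Gaussian measure, the standard variance bound is $O(n^{-2+\epsilon})$ (Kuo et al. 2010, Nichols and Kuo 2014, Graham et al. 2015).

For lognormal-type integrands in any fixed dimension, we determine both the asymptotic minimal variance and the limiting error distribution of the optimal rules. The variance comes from dual lattice vectors whose logarithmic coordinates lie in a window of width $(\log n)^{3/4}$. Our main step shows that the geometry of a rank-1 lattice can be prescribed almost freely in this window, while the lattice remains good at all other frequencies. The minimization then reduces to a problem about invariant measures on the space of lattices. As a result, an optimal rule must spread its variance over the window, and this yields the CLT.

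Section 2 introduces the rules and the integrands, and Section 3 states the main result. Section 4 estimates the Fourier coefficients and treats $d=1$. Section 5 constructs optimal rules. Section 6 proves the lower bound and the CLT for $d\ge2$. Section 7 gives consequences and examples, and Section 8 concludes.

## 2 LATTICE RULES AND LOGNORMAL-TYPE INTEGRANDS

An *integration lattice* is a lattice $\mathcal L\subset\mathbb R^s$ containing $\mathbb Z^s$. Its dual $\mathcal L^*$ is a sublattice of $\mathbb Z^s$, whose index is the number of points of $\mathcal L$ in $[0,1)^s$. The rank-1 lattice with $n$ points and generating vector $z=(1,z_2,\dots,z_s)$ has dual $\{h: h\cdot z\equiv0 \bmod n\}$.

The randomly-shifted rule averages $f$ over these points after adding a uniform vector $U$ modulo 1. For $f\in L^2[0,1]^s$, its error and variance are (L'Ecuyer and Lemieux 2000)

$$g_{\mathcal L}(U)=\sum_{0\ne h\in\mathcal L^*}\hat f(h)e^{2\pi i h\cdot U},\qquad \sigma^2(\mathcal L)=\sum_{0\ne h\in\mathcal L^*}|\hat f(h)|^2 .$$

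Put $\bar h_j=\max(1,|h_j|)$, $r(h)=\prod_j\bar h_j$, $y(h)=(\log\bar h_j)_j$ and $J(h)=\{j:h_j\neq0\}$. The *Zaremba index* $\rho(\mathcal L)$ is the minimum of $r(h)$ over nonzero $h\in\mathcal L^*$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The standard normal distribution function and density are $\Phi$ and $\phi$. The operator $\partial_J$ differentiates once in each variable of $J$.

**Assumption A.** We have $f(u)=G(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_s))$, where

$$G(x)=c\exp(a\cdot x)+G_0(x),\qquad c\ne0,\quad a\ne0 .$$

The function $G_0$ is in $C^s(\mathbb R^s)$, and for some $0\le b<|a|$ we have $\partial_JG_0(x)=O(e^{b|x|})$ for all $J\subseteq\{1,\dots,s\}$, including $J=\emptyset$.

Let $d$ be the number of nonzero coordinates of $a$. After permuting and reflecting coordinates, we may assume $a_1,\dots,a_d>0$. We identify $\mathbb Z^d$ with $\mathbb Z^d\times\{0\}\subseteq\mathbb Z^s$.

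## 3 THE MAIN RESULT

Let $X$ be the space of lattices of covolume one in $\mathbb R^d$. For a lattice $\Lambda$, let $\lambda(\Lambda)$ be the least value of $\|x\|$ over nonzero $x\in\Lambda$. On $X$ we have $\lambda\le1$ by Minkowski's theorem, and the sets $\{\lambda\ge\eta\}$, $\eta>0$, are compact by Mahler's criterion.

Let $\mathfrak a=\{t\in\mathbb R^d:\sum_j t_j=0\}$, with measure $dt=dt_1\cdots dt_{d-1}$ (a unit mass if $d=1$). Write $e^{-t}=\mathrm{diag}(e^{-t_j})$. A probability measure on $X$ is *invariant* if it is preserved by $e^{-t}$ for all $t\in\mathfrak a$. Define

$$E(\Lambda)=2^{d-1}\sum_{0\ne x\in\Lambda}\|x\|^{-2d},\qquad \kappa_d=\min_{\mu\text{ invariant}}\int_X E\,d\mu .$$

By Dirichlet's unit theorem, the integers of a totally real field of degree $d$ give a compact orbit, so $2^d\le\kappa_d<\infty$. The minimum is attained because $E$ is lower semicontinuous and $E\ge\lambda^{-2d}$. We have $\kappa_1=\pi^2/3$. Set

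$$v_n=\frac{c^2\kappa_d}{(2\pi)^{2d}}\left(\frac{2\sqrt2\,\pi}{|a|}\right)^{(d-1)/2}\left(\prod_{j=1}^d\frac{a_j}{|a|}\right)\frac{e^{2|a|\sqrt{2\log n}}(\log n)^{3(d-1)/4}}{n^2}.$$

**Theorem 1** *Let $f$ satisfy Assumption A, and fix $\delta>0$ small enough in terms of $a$ and $b$. Let $\mathcal C_n$ be the set of integration lattices with at most $n$ points and Zaremba index at least $n^{1-\delta}$.*

*(i) As $n\to\infty$, $\min_{\mathcal L\in\mathcal C_n}\sigma^2(\mathcal L)\sim v_n$. There are rank-1 lattices $\mathcal L_n\in\mathcal C_n$ with $\sigma^2(\mathcal L_n)\sim v_n$ and $\rho(\mathcal L_n)\ge n/(\log n)^C$, for a constant $C$.*

*(ii) Let $\mathcal L_n\in\mathcal C_n$ be any sequence with $\sigma^2(\mathcal L_n)\sim v_n$. Then $g_{\mathcal L_n}(U)/\sigma(\mathcal L_n)$ converges in distribution. The limit is uniform on $[-\sqrt3,\sqrt3]$ if $d=1$, and standard normal if $d\ge2$.*

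For $d\geq2$, the continuous mapping theorem shows that the Studentized mean of any fixed number $m\ge2$ of independent shifts converges to Student's distribution with $m-1$ degrees of freedom. The usual confidence interval therefore has its nominal coverage in the limit.

## 4 FOURIER COEFFICIENTS AND THE CASE $d=1$

Below, $C$ and $c_0$ denote positive constants that do not depend on $n$ and may change from line to line. We use

$$L=\log n,\quad W=L^{3/4},\quad A=e^{|a|\sqrt{2L}},\quad \tau_j=a_j^2/|a|^2,\quad H_j=n^{\tau_j}\quad(j\le d),$$

and $H=\mathrm{diag}(H_j)$. The notation $P\preceq Q$ means $P\le L^CQ$ for large $n$.

For an integer $h\ne0$, the function $(1-e^{-2\pi ih\Phi(x)})/(2\pi ih)$ is a primitive of $e^{-2\pi ih\Phi(x)}\phi(x)$. Its modulus is at most $\min(1/|h|,\Phi(-|x|))$. Let $f_0=G_0\circ\Phi^{-1}$. Integration by parts in the variables of $J(h)$ gives

$$|\hat f_0(h)|\le\frac1{r(h)}\int_{\mathbb R^s}|\partial_{J(h)}G_0(x)|\prod_{j=1}^s\min\bigl(1,\bar h_je^{-x_j^2/2}\bigr)\,dx. \tag{1}$$

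The product is at most $\min(1,r(h)e^{-|x|^2/2})$. Fixing $b'\in(b,|a|)$, we obtain

$$\hat f_0(h)=O\bigl(e^{b'\sqrt{2\log r(h)}}/r(h)\bigr). \tag{2}$$

**Lemma 1** *Let $\alpha>0$ and $F_\alpha(u)=\exp(\alpha\Phi^{-1}(u))$. As $|h|\to\infty$,*

$$\hat F_\alpha(h)=-(1+o(1))\,\frac{e^{\alpha\sqrt{2\log|h|}}}{2\pi ih}.$$

*Proof.* We have $-2\pi ih\hat F_\alpha(h)=\int\alpha e^{\alpha x}(1-e^{-2\pi ih\Phi(x)})\,dx$. Define $\xi$ by $\Phi(-\xi)=1/|h|$, so that $\xi=\sqrt{2\log|h|}+o(1)$. Since $\Phi(-x)\le\Phi(-\xi)e^{-\xi(x-\xi)}$ for $x\ge\xi$, the region $|x|>\xi$ contributes $O(e^{\alpha\xi}/\xi)$.

On $|x|\le\xi$, the term 1 contributes $e^{\alpha\xi}-e^{-\alpha\xi}$. In the oscillating term, substitute $u=\Phi(x)$. The amplitude $\alpha e^{\alpha x}/\phi(x)$ is monotone on each of two intervals and is largest at $\xi$. By the second mean value theorem, this term is $O(e^{\alpha\xi}/(|h|\phi(\xi)))=O(e^{\alpha\xi}/\xi)$. $\square$

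For $y\in[0,\infty)^d$, let $w(y)=\exp(2\sum_ja_j\sqrt{2y_j})$ and $y_+=\sum_jy_j$. Put

$$q(h)=(2\pi)^{2d}c^{-2}|\hat f(h)|^2,\qquad Q(\mathcal L)=\sum_{0\ne h\in\mathcal L^*}q(h).$$

Choose $\delta<\min_j\tau_j/2$ so small that $b'\sqrt{1+2d\delta}<|a|\sqrt{1-2\delta/\min_j\tau_j}$. Lemma 1 and (2) give

$$q(h)\le\frac{C}{r(h)^2}\Bigl(w(y(h))\,\mathbf 1_{h\in\mathbb Z^d}+e^{2b'\sqrt{2\log r(h)}}\Bigr)\quad\text{for all }h\ne0, \tag{3}$$

$$q(h)=(1+o(1))\frac{w(y(h))}{r(h)^2}\quad\text{uniformly for }h\in\mathbb Z^d\text{ with }\|y(h)-L\tau\|\le2\delta L. \tag{4}$$

Our upper and lower bounds on $Q$ will use only (3) and (4).

Expanding the squares verifies the identity

$$\log\frac{w(y)}{A^2}=|a|\sqrt{2/L}\,\Bigl[y_+-L-\sum_j\bigl(\sqrt{y_j}-\sqrt{L\tau_j}\bigr)^2\Bigr]. \tag{5}$$

Let $\omega(t)=\exp\bigl(-\frac{|a|}{2\sqrt2}\sum_jt_j^2/\tau_j\bigr)$. A Taylor expansion in (5) gives

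$$w(L\tau+t+\zeta\mathbf 1)=(1+o(1))A^2\omega(t/W), \tag{6}$$

uniformly for $t\in\mathfrak a$ with $\|t\|\le2W\log L$ and $|\zeta|\le\log^2L$. Define

$$u_n=A^2n^{-2}W^{d-1}\int_{\mathfrak a}\omega(t)\,dt .$$

The integral equals $(2\sqrt2\pi/|a|)^{(d-1)/2}\prod_j\sqrt{\tau_j}$. Thus $\sigma^2\sim v_n$ is equivalent to $Q\sim\kappa_du_n$.

For $x\in\mathbb R^d$, let $N(x)=\prod_j|x_j|$. When $N(x)\neq0$, define $\theta(x)\in\mathfrak a$ by $|x_j|=N(x)^{1/d}e^{\theta_j(x)}$. Then

$$2^{d-1}\|e^{-t}x\|^{-2d}=N(x)^{-2}k(t-\theta(x)),\qquad k(t)=2^{d-1}e^{2d\min_jt_j}. \tag{7}$$

The set $\{t\in\mathfrak a:\min_jt_j\ge-\zeta\}$ has measure $(d\zeta)^{d-1}/(d-1)!$. Hence $k$ is a probability density with exponential decay. This is the device behind Hecke's integral formula for the zeta function of a number field.

**A reduction.** For $\mathcal L\in\mathcal C_n$, let $\Gamma=\mathcal L^*\cap\mathbb Z^d$ and let $n'$ be its index in $\mathbb Z^d$. Then $n^{1-\delta}\le n'\le n$, and $u_{n'}\ge u_n$ for large $n$. In proving the lower bound in Theorem 1(i), and Theorem 1(ii), we may therefore replace $n$ by $n'$ and assume that $\Gamma$ has index $n$.

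**The lower bound and the limit for $d=1$.** Here $\Gamma=n\mathbb Z$. For each fixed $j\ne0$, Lemma 1 and (2) give $\hat f(jn,0,\dots,0)=-(1+o(1))cA/(2\pi ijn)$. Hence $\sigma^2\ge(1-o(1))c^2A^2/(12n^2)=(1-o(1))v_n$. If $\sigma^2\sim v_n$, these coefficients exhaust the variance. The error $g_{\mathcal L}(U)$ then differs from $(cA/n)\bigl((nU_1\bmod1)-1/2\bigr)$ by $o(\sigma)$ in $L^2$, which gives the uniform limit.

## 5 CONSTRUCTION OF OPTIMAL RULES

For $d\ge2$ we use three published results. Let $dm$ be the $\mathrm{SL}_d(\mathbb R)$-invariant probability measure on $X$. Let $\|\psi\|_\ell$ be the largest supremum norm of the Lie derivatives of $\psi$ of order at most $\ell$.

**(F1) Nondivergence** (Kleinbock and Margulis 1998, Sections 3 and 5). Let $\xi\mapsto M(\xi)$ be an affine map into the $d\times d$ matrices, with invertible values on the $3^d$-fold dilation of a ball $\mathcal B$. Suppose that for every nonzero subgroup $\Delta\subseteq\mathbb Z^d$ there is $\xi\in\mathcal B$ for which $M(\xi)\Delta$ has covolume at least $\eta_0$ in its span, where $\eta_0\le1/d$. Then the proportion of $\xi\in\mathcal B$ with $\lambda(M(\xi)\mathbb Z^d)<\eta$ is at most $C(\eta/\eta_0)^{c_0}$. The constants depend only on the dimensions.

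**(F2) Equidistribution** (Kleinbock and Margulis 2012; see Kleinbock and Mirzadeh 2020 for the dependence on $\psi$). Put $P=H_2\cdots H_d$. For $\alpha=(\alpha_2,\dots,\alpha_d)\in(\mathbb R/\mathbb Z)^{d-1}$, let

$$\Lambda_\alpha=\Bigl\{\Bigl(P\bigl(l_1+\textstyle\sum_{j\ge2}\alpha_jl_j\bigr),\ l_2/H_2,\dots,l_d/H_d\Bigr):l\in\mathbb Z^d\Bigr\}.$$

There are $\ell,c_0,C$, depending on $\tau$, such that for all $\psi\in C_c^\infty(X)$,

$$\Bigl|\int\psi(\Lambda_\alpha)\,d\alpha-\int\psi\,dm\Bigr|\le Cn^{-c_0}\|\psi\|_\ell .$$

**(F3) Mixing** (Kleinbock and Margulis 1999, Section 3). Let $T_\zeta$ be the shear that replaces $x_1$ by $x_1+\zeta x_2$. There are $\ell,c_0,C$ such that for all real $\psi\in C_c^\infty(X)$,

$$\Bigl|\int(\psi\circ T_\zeta)\,\psi\,dm-\Bigl(\int\psi\,dm\Bigr)^2\Bigr|\le C(1+|\zeta|)^{-c_0}\|\psi\|_\ell^2 .$$

The next proposition prescribes the lattice to a precision $\varepsilon$ smaller than any power of $1/L$. Such lattices are much rarer than those with a poor Zaremba index, so the usual averaging argument cannot deliver both properties. The proof thickens rational points, in the spirit of Marklof (2010), and averages along a shear, as in Björklund and Gorodnik (2019).

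**Proposition 1** *Let $d\ge2$, let $n$ be a sufficiently large real number, and put $\varepsilon=\exp(-L^{4/5})$. Suppose that $\Lambda_0\in X$ satisfies $\lambda(e^{-t}\Lambda_0)\ge1/L$ for all $t\in\mathfrak a$ with $\|t\|\le L$. Then there is a rank-1 lattice in dimension $d$, with Zaremba index at least $n/L^C$, whose dual is $Hg\Lambda_0$ for a matrix $g$ with $\|g-I\|\le\sqrt\varepsilon$.*

*Proof.* By Minkowski's second theorem, $\Lambda_0=B\mathbb Z^d$ with $\|B\|,\|B^{-1}\|\preceq1$. Choose $M$ uniformly among the integer matrices for which every entry of $H^{-1}M-B$ has modulus at most $\varepsilon$. Then $M\mathbb Z^d=Hg\Lambda_0$ with $\|g-I\|\preceq\varepsilon$.

Call a $(d-1)\times d$ integer matrix *primitive* if it has full rank modulo every prime. Call $M$ *regular* if deleting any one row leaves a primitive matrix. In that case the first unit vector generates $\mathbb Z^d/M\mathbb Z^d$, so $M\mathbb Z^d$ is the dual of a rank-1 lattice.

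*Step 1: $M$ is regular with probability bounded below.* Fix a large $p_0$ and condition on $M\equiv I$ modulo every prime $p\le p_0$. This event has probability bounded below. The entries remain independent and bounded by $n$. Each is uniform on a progression with at least $n_0=n^{\min_j\tau_j/2}$ terms.

Let $R$ be one of the $d$ submatrices. For $p_0<p\le n_0$, each entry takes each residue with probability at most $2/p$. A proportion $O(p^{-2})$ of the $(d-1)\times d$ matrices modulo $p$ have deficient rank. These primes therefore cause failure with probability $O(1/p_0)$.

Call a prime *large* if it exceeds $n_0$. Let $\Delta_j$ be the leading $j\times j$ minor of $R$, with $\Delta_0=1$. By the Schwartz–Zippel bound, all $\Delta_j$ are nonzero with probability $1-o(1)$. Each then has $O(1)$ large prime factors.

Reveal the leading blocks in order, and suppose that a large prime $p$ divides $\Delta_j$ but not $\Delta_{j-1}$. As a polynomial in the new entries, $\Delta_{j+1}$ is nonzero modulo $p$, because the coefficient of $R_{j,j+1}R_{j+1,j}$ is $-\Delta_{j-1}$. So $p$ divides $\Delta_{j+1}$ with probability $O(1/n_0)$. By induction, $\Delta_{d-2}$ and $\Delta_{d-1}$ share no large prime with probability $1-o(1)$. In the maximal minor that omits column $d-1$, the coefficient of $R_{d-1,d}$ is $\Delta_{d-2}$. By the same argument, this minor shares no large prime with $\Delta_{d-1}$, with probability $1-o(1)$. Taking $p_0$ large completes Step 1.

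*Step 2: reduction to one box.* Let $V=L^{C_1}$, where $C_1$ is chosen last. Exponents implied by $\preceq$ will not depend on $C_1$. The vectors with $r(h)\le e^{-d}n/V$ are covered by $O(L^{d-1})$ boxes $\{|h_j|\le K_j\}$ with $K_j\ge1$ and $\prod_jK_j=n/V$. It suffices to show, for each such box, that

$$\mathbb P[M\text{ is regular and }M\mathbb Z^d\text{ has a nonzero point in the box}]\preceq V^{-c_0}. \tag{8}$$

Write $K_j=H_je^{t_j}V^{-1/d}$ with $t\in\mathfrak a$.

*Step 3: boxes with $\|t\|\le L^{9/10}$.* Let $\xi$ be uniform on a fixed ball containing $[-1,1]^{d\times d}$, and round the entries of $H(B+\varepsilon\xi)$. Up to a constant factor, the law of the resulting matrix dominates that of $M$.

Rounding multiplies $B+\varepsilon\xi$ on the left by a matrix $I+O(n^{-c_0})$, which is still $I+o(1)$ after conjugation by $e^{-t}$. The event in (8) therefore implies $\lambda(e^{-t}(B+\varepsilon\xi)\mathbb Z^d)<2V^{-1/d}$. At $\xi=0$, every subgroup has covolume at least $c_0L^{-d}$, by the hypothesis and Minkowski's theorem. Now (F1) gives (8).

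*Step 4: boxes with $\|t\|>L^{9/10}$.* Relabel so that $t_1$ is the largest coordinate of $t$ and $t_2$ the smallest. Then

$$\frac{K_1H_2}{K_2H_1}\ge Y:=\exp(L^{9/10}). \tag{9}$$

Let $R$ consist of rows $2,\dots,d$ of $M$. It is uniform on a set whose size is of order $\varepsilon^{d(d-1)}P^d$. Call $R$ *bad* if it comes from some $M$ in the event (8). A bad $R$ is primitive. Since $K_1/H_1=\max_jK_j/H_j$, there is a nonzero $v\in\mathbb Z^d$ with $\|v\|\preceq K_1/H_1$ such that the coordinates of $Rv$ are bounded by $K_2,\dots,K_d$.

We associate to each bad $R$ a set of parameters $\alpha$. Add a first row $R_1$ to $R$ to obtain an integer matrix $\gamma$ with $\det\gamma=\det B=\pm1$. For $\alpha\in\mathbb R^{d-1}$, the lattice $\Lambda_\alpha$ has a basis matrix $B_R(\alpha)$ whose first row is $P(R_1+\alpha R)$ and whose other rows are those of $H^{-1}M$.

As $\alpha$ varies, this first row runs over the affine hyperplane on which the determinant equals $\det B$. The hyperplane contains a multiple of the first row of $B$, at distance $\preceq\varepsilon$ from that row. Let $I_R$ be the set of $\alpha$ for which $P(R_1+\alpha R)$ is within $\varepsilon$ of this point. The map $\alpha\mapsto P(R_1+\alpha R)$ has Jacobian $\preceq P^d$, so

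$$\varepsilon^{d-1}P^{-d}\preceq\mathrm{vol}(I_R),\qquad\|B_R(\alpha)-B\|\preceq\varepsilon\quad\text{for }\alpha\in I_R. \tag{10}$$

A lattice has at most one basis this close to $B$, since the change of basis would be an integer matrix $I+o(1)$. That basis determines $R$ and $\alpha$. Hence the sets $I_R$ project injectively and disjointly to the torus $(\mathbb R/\mathbb Z)^{d-1}$.

Let $\mathcal D(\eta)$ be the set of $\alpha$ in the torus for which some nonzero $l\in\mathbb Z^d$ satisfies

$$\Bigl|l_1+\sum_{j\ge2}\alpha_jl_j\Bigr|\le\eta,\qquad|l_j|\le K_j\quad(j\ge2).$$

Taking $l=\gamma v$ shows that $I_R\subseteq\mathcal D(\eta)$ with $\eta=L^CK_1/n$. For $C_1$ large we have $2\eta<1/2$. Summing over the nonzero vectors $(l_2,\dots,l_d)$ then gives $\mathrm{vol}\,\mathcal D(2\eta)\preceq1/V$.

Choose a smooth bump function $\psi:X\to[0,1]$ around $\Lambda_0$ that equals 1 on the lattices in (10), with $\int\psi\,dm\preceq\varepsilon^{d^2-1}$ and $\|\psi\|_\ell\le\varepsilon^{-C}$. Let $\bar\psi=Y^{-1}\int_0^Y\psi\circ T_{-\zeta}\,d\zeta$.

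Adding $\zeta/(PH_2)$ to $\alpha_2$ changes $\Lambda_\alpha$ into $T_\zeta\Lambda_\alpha$. By (9), this translation maps $\mathcal D(\eta)$ into $\mathcal D(2\eta)$ whenever $0\le\zeta\le Y$. Averaging over $\zeta$ and applying the Cauchy–Schwarz inequality gives

$$\sum_{R\text{ bad}}\mathrm{vol}(I_R)\le\int_{\mathcal D(\eta)}\psi(\Lambda_\alpha)\,d\alpha\le\int_{\mathcal D(2\eta)}\bar\psi(\Lambda_\alpha)\,d\alpha\preceq V^{-1/2}\Bigl(\int\bar\psi(\Lambda_\alpha)^2d\alpha\Bigr)^{1/2}.$$

Applying (F2) to $\bar\psi^2$, and then (F3), we get

$$\int\bar\psi(\Lambda_\alpha)^2d\alpha\le\Bigl(\int\psi\,dm\Bigr)^2+Y^{-c_0}\varepsilon^{-C}+n^{-c_0}(Y/\varepsilon)^C .$$

The last two terms are smaller than any fixed power of $\varepsilon$. By (10), the number of bad $R$ is therefore $\preceq V^{-1/2}\varepsilon^{d(d-1)}P^d$. This proves (8). $\square$

**Proposition 2** *Let $d\ge1$ and let $q\geq0$ satisfy (3) and (4). There are rank-1 lattices $\mathcal L$ in dimension $s$, with at most $n$ points, such that $\rho(\mathcal L)\ge n/L^C$ and $Q(\mathcal L)\le(\kappa_d+o(1))u_n$.*

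*Proof.* It suffices to construct a lattice with $(1+o(1/L))n$ points for real $n$. We can then replace $n$ by $(1-1/L)n$, which changes $u_n$ by a factor $1+o(1)$.

*Choice of the lattice.* Suppose $d\ge2$, and let $\mu$ attain $\kappa_d$. Place a mass $N(x)^{-2}$ at $\theta(x)$ for each $x\in\Lambda$ with $N(x)\ne0$, and average over $\mu$. The resulting measure on $\mathfrak a$ is translation invariant. By (7), it is at most $\kappa_d\,dt$. By Markov's inequality, a $\mu$-random lattice $\Lambda_0$ satisfies

$$\sum_{x\in\Lambda_0,\ N(x)\ne0}\frac{\omega(\theta(x)/W)}{N(x)^2}\le\Bigl(1+\frac1L\Bigr)\kappa_dW^{d-1}\int_{\mathfrak a}\omega \tag{11}$$

with probability at least $1/(L+1)$.

We also have $\mu\{\lambda<\eta\}\le\kappa_d\eta^{2d}$. Covering $\{\|t\|\le L\}$ by unit balls shows that the hypothesis of Proposition 1 fails with probability $O(L^{-d-1})$. Choose $\Lambda_0$ satisfying both conditions and apply Proposition 1. This gives a generating vector $(z_1,\dots,z_d)$ modulo $n'=(1+O(\sqrt\varepsilon))n$. For $d=1$, take $\Lambda_0=\mathbb Z$, $n'=\lfloor n\rfloor$ and $z_1=1$.

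We add the remaining components by the standard averaging argument (see Dick, Kuo, and Sloan 2013). Let $z_j$ be uniform among the $\varphi(n')$ units modulo $n'$. Fix $h'\in\mathbb Z^{j-1}$, and let $e_0=\gcd(\sum_{i<j}h'_iz_i,n')$. If $(h',h_j)$ is a dual vector, then $\gcd(h_j,n')=e_0$, and at most $e_0$ values of $z_j$ are possible. The expected number of such $h_j$ with $0<|h_j|\le K$ is thus at most $2K/\varphi(n')$. Take $K=n/(L^{s+1}r(h'))$ and sum over $r(h')\le n$. The total is less than 1. Hence the $s$-dimensional lattice can be chosen with $\rho(\mathcal L)\ge n/L^C$.

*Negligible frequencies.* A box with side lengths at least 1 and volume $\rho(\mathcal L)/2$ contains at most one dual point. Grouping the vectors $y(h)$ into unit cubes therefore gives, for each integer $j$,

$$\sum_{0\neq h\in\mathcal L^*,\ j\le\log(r(h)/n)<j+1}r(h)^{-2}\preceq(1+|j|)^se^{-j}n^{-2}. \tag{12}$$

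The sum is empty for $j<-C\log L$.

By (12), the second term in (3) contributes $\preceq e^{2b'\sqrt{2L}}n^{-2}$. By (5) and (12), the first term contributes $\preceq A^2n^{-2}e^{-c_0\log^2L}$ from the vectors with $\log(r(h)/n)>\log^2L$. The same bound holds for the remaining vectors with $\|y(h)-L\tau\|>W\log L$, since (5) gives $w(y(h))\le A^2e^{-c_0\log^2L}$ for them. All these contributions are $o(u_n)$.

*The main term.* For every other nonzero dual vector $h\in\mathbb Z^d$, write $x=H^{-1}h=gx_0$ with $x_0\in\Lambda_0$. By (4) and (6),

$$q(h)=(1+o(1))A^2n^{-2}\,\omega(\theta(x)/W)\,N(x)^{-2}.$$

Each $|x_j|$ lies between $e^{-W\log L}$ and $e^{W\log L}$, and $\sqrt\varepsilon\,e^{2W\log L}\to0$. So the coordinates of $x$ and $x_0$ agree up to factors $1+o(1)$, uniformly. (For $d=1$ this is immediate.) We may replace $x$ by $x_0$, and (11) completes the proof. $\square$

## 6 ERROR DISTRIBUTION FOR $d\ge2$

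By the reduction in Section 4, we consider a sequence of sublattices $\Gamma\subseteq\mathbb Z^d$ of index $n\to\infty$ such that

$$\min_{0\ne h\in\Gamma}r(h)\ge n^{1-\delta},\qquad\sum_{0\ne h\in\Gamma}q(h)=O(u_n). \tag{13}$$

Put $\Lambda=H^{-1}\Gamma\in X$ and $W_1=W\sqrt{\log L}$.

**Lemma 2** *There is $D=C\log L$ with the following property. If $\|y-L\tau\|\le4W_1$ and the box $\{|h_j|\le e^{y_j}\}$ contains a nonzero $h\in\Gamma$, then $y_+\ge L-D$.*

*Proof.* We have $y(h)\le y$ coordinatewise and $y(h)_+\ge(1-\delta)L$, so (4) applies to $h$. In the region of (4), the function $w(y)e^{-2y_+}$ decreases in each coordinate. If $y_+<L$, then (5) gives

$$2q(h)\ge w(y)e^{-2y_+}\ge A^2n^{-2}L^{-C}e^{L-y_+}.$$

Comparison with (13) proves the claim. $\square$

The next proposition shows that many small terms already account for the whole minimal variance. An optimal rule therefore has no variance left for a few large terms.

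**Proposition 3** *Under (4) and (13), every subsequence has a further subsequence with the following property. For each $\eta>0$ there are sets $S=-S\subset\Gamma\setminus\{0\}$ such that, for large $n$:*

*(a) $\sum_{h\in S}q(h)\ge(\kappa_d-\eta)u_n$;*

*(b) every $h\in S$ satisfies $y(h)_+=L+O(1)$, $\|y(h)-L\tau\|\le2W_1$ and $q(h)=O(u_n/W^{d-1})$;*

*(c) each unit cube contains $y(h)$ for $O(1)$ elements $h\in S$.*

*The implied constants may depend on $\eta$ and on the subsequence.*

*Proof.* Let $\Omega=\{t\in\mathfrak a:\|t\|\le W_1\}$. Let $\nu_n$ be the probability measure on $\Omega$ with density proportional to $\omega(t/W)$, and let $\mu_n$ be its image under $t\mapsto e^{-t}\Lambda$.

Consider a nonzero $h\in\Gamma$ such that $x=H^{-1}h$ satisfies $\|e^{-t}x\|\le L$ for some $t\in\Omega$. As in Lemma 2, (4) applies to $h$. Write $y(h)=L\tau+\theta+\zeta\mathbf 1$ with $\theta=\theta(x)$. For every $t\in\Omega$, Lemma 2 gives $\|e^{-t}x\|\ge L^{-C}$, so $-\zeta\le\|t-\theta\|+C\log L$. Consequently,

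$$L\tau_j+t_j-y_j(h)\le2\|t-\theta\|+C\log L .$$

Using $\sqrt{y'}-\sqrt y\le\max(y'-y,0)/\sqrt{y'}$ and (6), we obtain

$$A^2\omega(t/W)\le(1+o(1))\,w(y(h))\exp\bigl(C\|t-\theta\|/\sqrt L\bigr).$$

Multiply by (7) and integrate over $\Omega$. Since $k$ decays exponentially and $N(x)=r(h)/n$, we get, uniformly in these $h$,

$$u_n\int2^{d-1}\|e^{-t}x\|^{-2d}\,d\nu_n(t)\le(1+o(1))\,q(h). \tag{14}$$

A shortest vector of $e^{-t}\Lambda$ has norm at most 1, so it comes from such an $h$. Summing (14) gives $\int\lambda^{-2d}d\mu_n=O(1)$. By Mahler's criterion, a subsequence of $\mu_n$ converges to a probability measure $\mu$. This measure is invariant, because any fixed translation changes $\nu_n$ by $o(1)$ in total variation. Hence $\int E\,d\mu\ge\kappa_d$.

A lattice containing a nonzero vector with $x_j=0$ leaves every compact set under the diagonal flow that expands only coordinate $j$. By Poincaré recurrence, such lattices have $\mu$-measure zero. By monotone convergence, we can therefore choose continuous, compactly supported functions $\chi_1$ on $X$ and $\chi_2$ on $\{N\ne0\}$, with values in $[0,1]$ and with $\chi_2$ even, such that

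$$\int\chi_1(\Lambda')\sum_{0\neq x\in\Lambda'}\chi_2(x)\,2^{d-1}\|x\|^{-2d}\,d\mu(\Lambda')>\kappa_d-\eta/2 .$$

The integrand is continuous and compactly supported, so the same inequality holds for $\mu_n$ when $n$ is large.

Let $S$ be the set of $h\in\Gamma$ for which $\chi_1(e^{-t}\Lambda)\chi_2(e^{-t}H^{-1}h)>0$ for some $t\in\Omega$. Then (14) gives (a). For such $h$ and $t$ we have $y(h)=L\tau+t+O(1)$, which gives (b) by (4) and (5). Any other element of $S$ in the same unit cube corresponds to a bounded vector of $e^{-t}\Lambda$. This lattice lies in the compact support of $\chi_1$, so (c) follows. $\square$

We also need to know that $S$ has few additive relations. The argument is a gap principle, of the kind used to count solutions of Diophantine equations.

**Lemma 3** *Each $v\ne0$ has $O(\log^dL)$ representations $v=h-h'$ with $h,h'\in S$.*

*Proof.* Define the *separation* of a representation as $\Delta=\sum_j|y_j(h)-y_j(h')|$. By (b), the coordinatewise maximum and minimum of $y(h)$ and $y(h')$ have sums $L+\Delta/2+O(1)$ and $L-\Delta/2+O(1)$.

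Take two representations with separations at most $\Delta_0$, and let $y$ and $\tilde y$ be their maxima. Then $|v_j|\le2e^{\min(y_j,\tilde y_j)}$. Lemma 2 gives $\sum_j\min(y_j,\tilde y_j)\ge L-D-O(1)$, and hence $\sum_j|y_j-\tilde y_j|\le\Delta_0+2D+O(1)$. So for all representations with separation at most $\Delta_0$, the pairs $(y(h),y(h'))$ lie in one set of diameter $O(\Delta_0+D)$. By (c), there are $O(D^d)$ representations with separation at most $5D$.

Now let $\Delta_0\ge5D$, and take distinct representations $(h,h')$ and $(\tilde h,\tilde h')$ with separations in $[\Delta_0,2\Delta_0]$. Suppose that $\|y(h)-y(\tilde h)\|$ and $\|y(h')-y(\tilde h')\|$ are both at most $\Delta_0/(4d)$. The nonzero vector $h-\tilde h=h'-\tilde h'$ then has its $j$th coordinate bounded by

$$2\exp\bigl(\min(y_j(h),y_j(h'))+\Delta_0/(4d)\bigr).$$

The logarithms of these bounds sum to at most $L-\Delta_0/4+O(1)<L-D$, which contradicts Lemma 2.

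The pairs in this range are thus $\Delta_0/(4d)$-separated within a set of diameter $O(\Delta_0)$, so there are $O(1)$ of them. There are $O(\log L)$ dyadic ranges. $\square$

*Proof of Theorem 1.* Proposition 2 gives the upper bound in (i). The lower bound follows from Section 4 for $d=1$ and from Proposition 3(a) for $d\ge2$. It remains to prove (ii) for $d\ge2$.

Pass to a subsequence as in Proposition 3, fix a small $\eta>0$, and let $c_h=\hat f(h)/\sigma(\mathcal L_n)$. Optimality, (a) and (b) give

$$\sum_{h\in S}|c_h|^2\ge1-\eta/\kappa_d-o(1),\qquad\max_{h\in S}|c_h|^2=O(W^{-(d-1)}).$$

Let $\ell=\lceil\log L\rceil$. Take cut points $m_j=m_0+j\ell^3$, with an integer offset $0\le m_0<\ell^3$. Discard the $h\in S$ for which $\log_2|h_1|$ is within $\ell^2$ of a cut point. Averaging over the offset shows that it can be chosen so that the discarded $|c_h|^2$ sum to $O(1/\ell)$.

Let $S_j$ consist of the remaining $h$ with $m_{j-1}<\log_2|h_1|<m_j$, and put

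$$Z_j=\sum_{h\in S_j}c_he^{2\pi ih\cdot U},\qquad\sigma_j^2=\sum_{h\in S_j}|c_h|^2 .$$

The $Z_j$ are real. By (b) and (c), $S_j$ has $O(\ell^3W_1^{d-2})$ elements, so $\max_j\sigma_j^2\le\ell^C/W$. Parseval's identity, the Cauchy–Schwarz inequality and Lemma 3 give

$$\mathrm{Var}\Bigl[\sum_jZ_j^2\Bigr]+\sum_j\mathbb E[Z_j^4]\le C\ell^d\sum_j\sigma_j^4\le\frac{\ell^C}{W}\to0. \tag{15}$$

Let $\mathcal F_j$ be generated by $U_2,\dots,U_s$ and the first $m_j$ binary digits of $U_1$. For $h\in S_j$,

$$\bigl|e^{2\pi ih\cdot U}-\mathbb E[e^{2\pi ih\cdot U}\mid\mathcal F_j]\bigr|\le2\pi\,2^{-\ell^2},\qquad\bigl|\mathbb E[e^{2\pi ih\cdot U}\mid\mathcal F_{j-1}]\bigr|\le2^{-\ell^2}.$$

Since $S$ has $O(L^d)$ elements, the martingale differences $Z_j'=\mathbb E[Z_j\mid\mathcal F_j]-\mathbb E[Z_j\mid\mathcal F_{j-1}]$ satisfy $\sum_j\sup|Z_j-Z_j'|\to0$. By (15), $\max_j|Z_j'|\to0$ in $L^2$, and $\sum_j(Z_j')^2/\sum_j\sigma_j^2\to1$ in probability. These two conditions suffice for the martingale CLT of McLeish (1974, Theorem 2.3). Therefore

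$$\sum_jZ_j\Big/\Bigl(\sum_j\sigma_j^2\Bigr)^{1/2}\Rightarrow\mathcal N(0,1).$$

This variable differs from $g_{\mathcal L_n}(U)/\sigma(\mathcal L_n)$ by at most $C\sqrt\eta+o(1)$ in $L^2$, with $C$ independent of $\eta$. Letting $\eta\to0$ proves the CLT along the subsequence. Every subsequence contains such a subsequence, so the proof is complete. $\square$

## 7 CONSEQUENCES AND EXAMPLES

The restriction on the Zaremba index excludes rules that exploit vanishing marginals of $f$, as a product grid does for $\prod_j(e^{a_jx_j}-e^{a_j^2/2})$. For positive sums of exponentials it is not needed.

**Corollary 1** *Let $s\ge2$ and $G(x)=\sum_{i=1}^mc_i\exp(a^{(i)}\cdot x)+G_1(x)$, where $c_i>0$ and $a^{(i)}\in[0,\infty)^s$. Suppose that $G_1\in C^s$ and all $\partial_JG_1$ are bounded. Suppose also that $a^{(1)}$ has positive coordinates and is strictly longer than the other $a^{(i)}$. Then Theorem 1 holds, with $a=a^{(1)}$ and $c=c_1$, when $\mathcal C_n$ is replaced by the set of all integration lattices with at most $n$ points.*

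*Proof.* Let $h\ne0$ and $J=J(h)$, and let $l$ be a large fixed integer, independent of $h$. Multiply the Fourier coefficients at $lh$ by $\prod_{j\in J}(-2\pi ilh_j)$. By Lemma 1, each exponential then contributes either zero or a number with argument close to zero. The first has modulus at least $c_0\prod_{j\in J}\exp(a^{(1)}_j\sqrt{2\log|lh_j|})$. By (1), $G_1$ contributes only $O(\prod_{j\in J}\sqrt{\log|lh_j|})$.

Thus $|\hat f(lh)|\ge l^{-s}/r(h)$, and $\sigma(\mathcal L)\ge l^{-s}/\rho(\mathcal L)$ for every lattice. Any lattice with at most $n$ points and variance at most $2v_n$ therefore lies in $\mathcal C_n$ for large $n$. $\square$

The theorem also applies to the criterion used to construct lattice rules for lognormal problems. For weights $\gamma_J>0$ and parameters $\alpha_j>0$, let

$$\mathcal E^2(\mathcal L)=\sum_{0\ne h\in\mathcal L^*}\gamma_{J(h)}\prod_{j\in J(h)}\vartheta_j(h_j),\qquad\vartheta_j(h)=\frac1{\pi^2h^2}\int_{\mathbb R}\sin^2(\pi h\Phi(x))\,e^{2\alpha_j|x|}dx .$$

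This is the squared shift-averaged worst-case error of Nichols and Kuo (2014), with the exponential weight functions used by Graham et al. (2015).

**Corollary 2** *Let $s\ge2$. The minimum of $\mathcal E^2$ over all integration lattices with at most $n$ points is asymptotic to $v_n\,\gamma_{\{1,\dots,s\}}\prod_j(2/\alpha_j)$, where $v_n$ is evaluated at $a=\alpha$ and $c=1$. Suppose that $f$ satisfies Assumption A with $|a_j|=\alpha_j$, and that $\partial_JG(x)=O(\exp\sum_j\alpha_j|x_j|)$ for all $J$. Then the minimizers of $\mathcal E^2$ are asymptotically optimal for $f$ in the sense of Theorem 1, and their standardized error converges to $\mathcal N(0,1)$.*

*Proof.* The proof of Lemma 1, with $e^{2\alpha_j|x|}$ in place of $\alpha e^{\alpha x}$, gives

$$\vartheta_j(h)\sim\frac{e^{2\alpha_j\sqrt{2\log|h|}}}{2\pi^2\alpha_jh^2}.$$

Hence a constant multiple $\tilde q$ of the summand of $\mathcal E^2$ satisfies (3) and (4), and $\tilde q(h)\ge c_0w(y(h))/r(h)^2$ for all $h\ne0$. By this lower bound and Proposition 2, the minimizers lie in $\mathcal C_n$. Propositions 2 and 3 then give the asymptotic minimum.

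Applying (1) to $G$ gives $q\le C\tilde q$ everywhere. On the set $S$ of Proposition 3 we have $q/\tilde q\to1$. Outside $S$, the sum of $\tilde q$ over the dual of a minimizer is at most $(\eta+o(1))u_n$. Letting $\eta\to0$ gives $Q\sim\kappa_su_n$, so Theorem 1(ii) applies. $\square$

**Example 1** Consider an Asian call in the Black–Scholes model, with $s+1\ge3$ equally spaced dates and sequential path generation. The average price is $e^{\beta x_0}Y(x)$, where $Y(x)=\sum_{i=0}^sc_ie^{\beta(x_1+\dots+x_i)}$ and $\beta,c_i>0$. Integrate out $x_0$, as in the preintegration method of Griewank et al. (2018). With strike $K$, put–call parity gives the undiscounted integrand

$$G(x)=e^{\beta^2/2}Y(x)-K+p(\log Y(x)),\qquad p(y)=\int\max(K-e^{y+\beta x_0},0)\,\phi(x_0)\,dx_0 .$$

The function $p$ is a Gaussian convolution of a bounded function, so it is bounded together with all its derivatives. The derivatives of $\log Y$ are also bounded. Both corollaries apply with $a=\beta(1,\dots,1)$, so the best rule with at most $n$ points has an asymptotically normal error. $\square$

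**Example 2** Let $G$ be the average price itself, over $s\ge2$ dates. Sequential generation gives $d=s$ and a normal limit. With a Brownian bridge, the terminal price depends only on $x_1$, so $d=1$ and the optimal rules in $\mathcal C_n$ have a uniform limit. The terminal price has the same $|a|$ in both cases. The two minimal variances therefore differ by a factor of order $(\log n)^{3(s-1)/4}$. $\square$

**Example 3** Optimality up to logarithmic factors does not imply a CLT. Let $d\ge2$ and take $\mathcal L$ from Proposition 2. Minkowski's theorem gives a vector $h\in\mathcal L^*\cap\mathbb Z^d$, primitive in $\mathcal L^*$, with $|h_j|\le H_j$. The bound on the Zaremba index gives $y(h)=L\tau+O(\log L)$, so $q(h)\ge(1-o(1))A^2/n^2$.

Choose a prime $p$ uniformly in $[L^{d+1},2L^{d+1}]$. Then choose uniformly a sublattice of index $p$ in $\mathcal L^*$ that contains $h$. A vector $h'\in\mathcal L^*\setminus\mathbb Zh$ belongs to it with probability at most $1/p$, unless $p$ divides all $2\times2$ minors of $(h,h')$. That happens for $O(L+\log r(h'))$ primes. By (12), the expected sum of $q(h')$ over the surviving $h'$ is $O(u_nL^{-d}\log L)=o(q(h))$. Fix a sublattice for which this bound holds.

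For fixed $l\neq0$ we have $\hat f(lh)\sim l^{-d}\hat f(h)$, and (3) gives $q(lh)=O(l^{-2}q(h))$ uniformly in $l$. The new rule's error is thus asymptotically a multiple of $B_d(h\cdot U\bmod1)$, where $B_d$ is the Bernoulli polynomial. This is not normal, although the rule's variance and Zaremba index are within powers of $\log n$ of the best possible. $\square$

## 8 CONCLUSION

For integrands dominated by one lognormal term, we have found the asymptotic minimal variance of a randomly-shifted lattice rule and the error distribution of the rules that attain it. When the dominant term involves at least two variables, attaining the minimum forces a CLT.

The results are asymptotic in a fixed dimension. We give no rate of convergence, and the window widens only like $(\log n)^{3/4}$, so convergence may be slow. The minimum is taken over rules with at most $n$ points, and the construction is an existence proof. We have not treated a prescribed number of points, the output of the component-by-component algorithm, or bounded smooth integrands, whose variance is not confined to a narrow window. The value of $\kappa_d$ for $d\ge2$ also remains to be found.

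## REFERENCES

- Beck, J. 2014. *Probabilistic Diophantine approximation*. Cham: Springer.
- Björklund, M., and A. Gorodnik. 2019. Central limit theorems for Diophantine approximants. *Mathematische Annalen* 374:1371–1437.
- Dick, J., F. Y. Kuo, and I. H. Sloan. 2013. High-dimensional integration: The quasi-Monte Carlo way. *Acta Numerica* 22:133–288.
- Dolgopyat, D., and B. Fayad. 2020. Deviations of ergodic sums for toral translations II. Boxes. *Publications Mathématiques de l'IHÉS* 132:293–352.
- Graham, I. G., F. Y. Kuo, J. A. Nichols, R. Scheichl, C. Schwab, and I. H. Sloan. 2015. Quasi-Monte Carlo finite element methods for elliptic PDEs with lognormal random coefficients. *Numerische Mathematik* 131:329–368.
- Griewank, A., F. Y. Kuo, H. Leövey, and I. H. Sloan. 2018. High dimensional integration of kinks and jumps: Smoothing by preintegration. *Journal of Computational and Applied Mathematics* 344:259–274.
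- Kleinbock, D. Y., and G. A. Margulis. 1998. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics* 148:339–360.
- Kleinbock, D. Y., and G. A. Margulis. 1999. Logarithm laws for flows on homogeneous spaces. *Inventiones Mathematicae* 138:451–494.
- Kleinbock, D. Y., and G. A. Margulis. 2012. On effective equidistribution of expanding translates of certain orbits in the space of lattices. In *Number Theory, Analysis and Geometry*, 385–396. New York: Springer.
- Kleinbock, D., and S. Mirzadeh. 2020. Dimension estimates for the set of points with non-dense orbit in homogeneous spaces. *Mathematische Zeitschrift* 295:1355–1383.
- Kuo, F. Y., I. H. Sloan, G. W. Wasilkowski, and B. J. Waterhouse. 2010. Randomly shifted lattice rules with the optimal rate of convergence for unbounded integrands. *Journal of Complexity* 26:135–160.
- L'Ecuyer, P., and C. Lemieux. 2000. Variance reduction via lattice rules. *Management Science* 46:1214–1235.
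- L'Ecuyer, P., D. Munger, and B. Tuffin. 2010. On the distribution of integration error by randomly-shifted lattice rules. *Electronic Journal of Statistics* 4:950–993.
- L'Ecuyer, P., and B. Tuffin. 2009. On the error distribution for randomly-shifted lattice rules. In *Proceedings of the 2009 Winter Simulation Conference*. IEEE.
- Levin, M. B. 2016. On the Gaussian limiting distribution of lattice points in a parallelepiped. *Uniform Distribution Theory* 11 (2): 45–89.
- Levin, M. B. 2020. Central limit theorem for $(t,s)$-sequences, I. arXiv:2012.14004.
- Marklof, J. 2010. The asymptotic distribution of Frobenius numbers. *Inventiones Mathematicae* 181:179–207.
- McLeish, D. L. 1974. Dependent central limit theorems and invariance principles. *Annals of Probability* 2:620–628.
- Nakayama, M. K., and B. Tuffin. 2024. Sufficient conditions for central limit theorems and confidence intervals for randomized quasi-Monte Carlo methods. *ACM Transactions on Modeling and Computer Simulation* 34 (3).
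- Nichols, J. A., and F. Y. Kuo. 2014. Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights. *Journal of Complexity* 30:444–468.
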